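\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\Look}{\mathrm{Lookup}}

\title{A short proof of optimal compression with adaptive quantum retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of $m$ bits with at most $n$ ones is to be stored so that each of its bits can be recovered, with certainty, by $t$ adaptive quantum probes. We give a short, non-explicit proof that $O(t\,n^{1-1/t}m^{1/t})$ bits suffice. This implies the main theorem of Dhamapurkar, Garg, Paraashar and Radhakrishnan for all parameters. For $t\le\log(m/n)$ it also closes the logarithmic gap they left, matching the known lower bound up to a large absolute constant. The scheme consists of $t$ tables of equal size, each filled in one greedy pass; no matching theorem and no recurrence are needed.
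\end{abstract}

\section{Introduction}

Suppose that $x\in\{0,1\}^m$ has at most $n$ ones. We want to replace it by a string $y\in\{0,1\}^s$ from which a quantum algorithm, given $i$, can compute $x_i$ exactly with at most $t$ probes. The least $s$ for which this is possible for all such $x$ is denoted $s_Q(m,n,t)$. Our result is the following bound.

\begin{theorem}\label{thm:main}
For all $1\le n\le m$ and $t\ge1$,
\[ s_Q(m,n,t)\le 2^{37}\,t\,n\left\lceil (m/n)^{1/t}\right\rceil=O\left(t\,n^{1-1/t}m^{1/t}\right). \]
\end{theorem}

It contains the main theorem of Dhamapurkar, Garg, Paraashar and Radhakrishnan.

\begin{corollary}[{\cite[Theorem 1]{DGPR}}]\label{cor:main}
For all $1\le n\le m/2$ and $t\ge1$,
\[ s_Q(m,n,t)=O\left(n^{1-1/t}m^{1/t}(\log(m/n))^{1-1/t}\right). \]
\end{corollary}

\begin{remarks}
\begin{enumerate}
\item[(a)] For $t\le\log(m/n)$, Radhakrishnan, Sen and Venkatesh~\cite{RSV} showed that
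\begin{equation}\label{eq:lb}
s_Q(m,n,t)=\Omega\left(t\,n^{1-1/t}m^{1/t}\right).
\end{equation}
In this range, Theorem~\ref{thm:main} therefore determines $s_Q$ up to a constant factor. For larger $t$ and $n\le m/2$, using only $\lceil\log(m/n)\rceil$ of the probes gives $O(n\log(m/n))$ bits, which is the order of the counting bound $\log\binom mn$.
\item[(b)] The constant $2^{37}$ has not been optimized, and the gain over~\cite{DGPR} is asymptotic. As in that paper, the scheme depends on a graph obtained by the probabilistic method.
\end{enumerate}
\end{remarks}

Let $s_{QN}(m,n,t)$ be the corresponding minimum when all probes must be made in parallel. With two probes, our method does not need adaptivity.

\begin{theorem}\label{thm:two}
For all $1\le n\le m$, we have $s_{QN}(m,n,2)=O(\sqrt{mn})$.
\end{theorem}

The bound in~\cite{DGPR} for this case is $O(n\sqrt{m\log(m/n)})$. We do not improve their non-adaptive bound for general $t$. For completeness, Section~\ref{sec:na} gives a brief proof of it, which nothing else in the paper uses.

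\subsection*{Prior work and what is simplified}

The problem is also known as static set membership in the bit-probe model. Classically, the bound \eqref{eq:lb} is due to Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV}, and Pagh~\cite{Pagh} achieved $O(n\log(m/n))$ bits with $O(\log(m/n))$ probes. Baig, Kumar, Saw and Tripathi~\cite{BKST} recently removed a logarithm from a classical non-adaptive bound for fixed $t\ge5$; their exponent of $m$ is about $2/t$. The first quantum advantage was found by Dhamapurkar, Pawar and Radhakrishnan~\cite{DPR}, who read parities along the edges of a locally sparse graph.

\medskip\noindent\emph{The earlier proof:}
In~\cite{DGPR}, the string is cut into blocks. The non-zero blocks are moved to a shorter array by applying Hall's theorem to an expander of logarithmic degree. Every block has its own Hadamard codeword, which names an edge of the expander and is read by the Bernstein--Vazirani algorithm. The shorter array is compressed recursively, with new parameters and a new graph at each level. The resulting recurrence is solved by an induction that has to save a factor $1-c/t$ in each step.

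\medskip\noindent\emph{The present proof:}
We let the codewords overlap. They then have constant length, and one graph of constant degree serves all levels. The greedy pass that writes the codewords also hands out distinct addresses, so Hall's theorem disappears. All levels have the same size, so there are no parameters to balance and no recurrence to solve. What remains is one union bound, the Bernstein--Vazirani algorithm, and one added fact about a pair of linear equations (Lemma~\ref{lm:affine}).

\medskip\noindent\emph{Borrowed ideas:}
From~\cite{DGPR} we take the passage through non-zero blocks, level by level, and the use of one quantum probe to select an edge of a fixed graph. Filling a table in a greedy ``peeling'' order is standard in perfect hashing~\cite{MWHC}. In the Bloomier filter of Chazelle, Kilian, Rubinfeld and Tal~\cite{CKRT}, as here, the cells of a key encode the position of a cell reserved for that key. Choosing a codeword to agree with bits that cannot be changed goes back to Kuznetsov and Tsybakov~\cite{KT}. Our observation is that a codeword readable by one quantum probe can accommodate three such bits, and that three is enough.

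\section*{AI statement}
The proofs and the text were produced by Anthropic's Claude. They have not been refereed or formally verified.

\section{Preliminaries}

Logarithms are to base $2$, $[m]$ stands for $\{1,\dots,m\}$, and all implied constants are absolute. The model is that of~\cite{DGPR}.

\begin{definition}[Compression scheme]
A scheme with space $s$ and $t$ probes assigns a string $y\in\{0,1\}^s$ to every $x\in\{0,1\}^m$ of Hamming weight at most $n$. Its query circuit consists of unitaries that may depend on $i\in[m]$ but not on $x$, at most $t$ applications of $O_y:\ket j\mapsto(-1)^{y_j}\ket j$, and a final measurement whose outcome is $x_i$ with probability $1$. The scheme is \emph{non-adaptive} if the copies of $O_y$ act in parallel.
\end{definition}

\begin{remark}
Our adaptive algorithm is described as measuring after each probe and possibly stopping early. Each such measurement has a certain outcome, so it can be omitted and the register used to control later gates. Unused probes go to a fixed address and contribute only a global phase.
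\end{remark}

\subsection{Affine functions}

Let $(g(p):p\in D)$ be addresses in $y$, not necessarily distinct. Prepare the uniform superposition of the states $\ket p\ket{g(p)}$, apply $O_y$ to the second register, and uncompute $g(p)$. With one probe we obtain
\begin{equation}\label{eq:state}
\frac1{\sqrt{|D|}}\sum_{p\in D}(-1)^{f(p)}\ket p,\qquad\text{where } f(p)=y_{g(p)}.
\end{equation}
From now on $D=\mathbb F_2^8$ and $d=|D|=256$. If $f(p)=z\cdot p+c$ is affine, we call $z\in D$ its \emph{slope}. Hadamard gates on the eight qubits then turn \eqref{eq:state} into $(-1)^c\ket z$, so one probe finds the slope with certainty. This is the Bernstein--Vazirani algorithm~\cite{BV}.

Call a vector in $D$ \emph{light} if it has at most two ones, and \emph{heavy} otherwise. There are $1+8+28=37$ light vectors.

\begin{lemma}\label{lm:affine}
Let $p_1,p_2,p_3\in D$ be distinct, and prescribe bits $\beta_1,\beta_2,\beta_3$ at these points. Some affine function with these values has a light slope. Another has a heavy slope outside $\{p_1,p_2,p_3\}$.
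\end{lemma}

\begin{proof}
The possible slopes are the solutions of
\[ z\cdot(p_1+p_2)=\beta_1+\beta_2,\qquad z\cdot(p_1+p_3)=\beta_1+\beta_3. \]
The two coefficient vectors are distinct and non-zero, hence independent over $\mathbb F_2$, so six of the eight variables are free. Setting these to zero gives a light solution. There are $64>37+3$ solutions in all, which gives the second claim.
\end{proof}

\subsection{The graph}

Fix integers $n,b\ge1$ and put $N=2^{37}nb$. A \emph{key} is a pair $(v,a)\in[N]\times[b]$, and $v$ is its \emph{row}. A \emph{cell} is an element of $[N]$. We use a bipartite graph
\[ G:([N]\times[b])\times D\to[N], \]
in which the edge $(k,p)$ joins the key $k$ to the cell $G(k,p)$. For a set $F$ of keys, an edge in $F\times D$ is \emph{shared in $F$} if another edge in $F\times D$, possibly of the same key, ends in the same cell.

\begin{lemma}\label{lm:graph}
There is a graph $G$ such that every non-empty set $F$ of keys that meets at most $n$ rows contains a key with at most three edges shared in $F$.
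\end{lemma}

\begin{proof}
Choose all values of $G$ independently and uniformly. Consider the sets $F$ of size $\ell$ that meet at most $n$ rows; necessarily $\ell\le nb\le N/2$. Each is obtained by choosing $\min\{\ell,n\}$ rows and then $\ell$ keys in those rows. So there are at most $\binom N\ell\binom{nb}\ell$ of them.

Fix one such $F$ and reveal its $d\ell$ edges in turn. Call an edge a \emph{repeat} if an earlier edge ends in the same cell. Given the past, each edge is a repeat with probability at most $d\ell/N$. If $F$ violates the lemma, it has at least $4\ell$ shared edges. At least half of these are repeats, because a cell with $h\ge2$ edges accounts for $h-1$ repeats. Hence some set of size $\ell$ violates the lemma with probability at most
\[
\binom N\ell\binom{nb}\ell\binom{d\ell}{2\ell}\left(\frac{d\ell}N\right)^{2\ell}
\le\left(\frac{eN}\ell\cdot\frac{enb}\ell\cdot\frac{e^2d^2}4\cdot\frac{d^2\ell^2}{N^2}\right)^{\ell}
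=\left(\frac{e^4}{128}\right)^{\ell}<2^{-\ell}.
\]
The sum over $\ell\ge1$ is less than $1$.
\end{proof}

We fix such a graph. It depends only on $n$ and $b$ and is built into the query circuit.

\section{One table and two probes}

\subsection{A table read with one probe}

Let $M\in\{0,1\}^N$ hold one bit per cell. We say that the key $k$ \emph{sees} the function $p\mapsto M[G(k,p)]$ on $D$. The following procedure makes one probe.

\begin{description}
\item[$\Look_M(k)$:] Run the Bernstein--Vazirani algorithm on the function seen by $k$, obtaining $z\in D$. If $z$ is light, return $\bot$. Otherwise return the cell $G(k,z)$.
\end{description}

\begin{lemma}\label{lm:table}
Let $V\subseteq[N]$ with $|V|\le n$, and let $A\subseteq V\times[b]$. There are a table $M\in\{0,1\}^N$ and an injection $\phi:A\to[N]$ such that, with certainty, $\Look_M(k)$ returns $\phi(k)$ for $k\in A$ and $\bot$ for $k\in(V\times[b])\setminus A$.
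\end{lemma}

\begin{proof}
Repeatedly remove from $V\times[b]$ a key given by Lemma~\ref{lm:graph}, and list the keys as $k_1,k_2,\dots$ in the reverse order of removal. Then $k_j$ has at most three edges shared in $F_j=\{k_1,\dots,k_j\}$.

Start with $M=0$ and treat the keys in this order. For $k_j$, choose three distinct labels $p_1,p_2,p_3\in D$ that include the labels of its edges shared in $F_j$. By Lemma~\ref{lm:affine}, there is an affine function $f$ that agrees at $p_1,p_2,p_3$ with what $k_j$ currently sees, and whose slope $z$ is
\begin{itemize}
\item light, if $k_j\notin A$;
\item heavy and outside $\{p_1,p_2,p_3\}$, if $k_j\in A$.
\end{itemize}
Write $f(p)$ into the cell $G(k_j,p)$ for every $p\notin\{p_1,p_2,p_3\}$. Only one edge of $F_j$ ends in each of these cells. So $k_j$ now sees $f$, and the earlier keys see what they saw before.

If $k_j\in A$, put $\phi(k_j)=G(k_j,z)$. This is one of the cells just written. It is therefore adjacent to no earlier key, and differs from all earlier values of $\phi$.

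At the end, every key in $V\times[b]$ sees the affine function chosen for it, and $\Look_M$ returns the stated value.
\end{proof}

\subsection{The two-probe scheme}

Lemma~\ref{lm:table} says nothing about rows outside $V$. With two probes, these rows can be rejected directly.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $b=\lceil\sqrt{m/n}\rceil$ and identify the indices with distinct keys $(v,a)\in[nb]\times[b]$. Let $A$ be the set of keys at which $x$ is $1$, and let $V$ be the set of their rows. Store the $nb$-bit characteristic vector of $V$ and the table $M$ of Lemma~\ref{lm:table}. On query $(v,a)$, test whether $v\in V$ and, in parallel, run $\Look_M(v,a)$. Output $1$ if and only if $v\in V$ and the result is not $\bot$. This is correct by the lemma, and the space is $nb+N=O(\sqrt{mn})$.
\end{proof}

\section{The general schemes}

\subsection{The adaptive scheme}

Cells and rows are both indexed by $[N]$, so the answer to one lookup can be used as the row for the next.

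\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=\lceil(m/n)^{1/t}\rceil$ and identify the indices with distinct words $i=(i_0,i_1,\dots,i_t)\in[n]\times[b]^t$. The stored string consists of tables $M_1,\dots,M_t$ of $N=2^{37}nb$ bits each, which is the claimed space.

\begin{description}
\item[Query:] Set $v=i_0$. For $j=1,\dots,t$, replace $v$ by $\Look_{M_j}(v,i_j)$, and stop with output $0$ if $v=\bot$. If this never happens, output $1$.
\end{description}

To fill the tables, say that the prefix $(i_0,\dots,i_j)$ has \emph{depth} $j$. Call it \emph{live} if $j=0$ or if it extends to an index at which $x$ is $1$. Each depth has at most $n$ live prefixes. We give the live prefixes $u$ of each depth distinct names $\nu(u)\in[N]$, starting with $\nu(i_0)=i_0$. Once depth $j-1$ has been named, obtain $M_j$ and $\phi$ from Lemma~\ref{lm:table} with
\[
V=\{\nu(u):u\text{ is live of depth }j-1\},\qquad
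A=\{(\nu(u),a):ua\text{ is live of depth }j\}.
\]
Put $\nu(ua)=\phi(\nu(u),a)$ for each live $ua$ of depth $j$. These names are distinct because $\phi$ is injective and the names at depth $j-1$ are distinct.

Thus, for a live prefix $u$ of depth $j-1$, the call $\Look_{M_j}(\nu(u),a)$ returns $\nu(ua)$ if $ua$ is live, and $\bot$ otherwise. The query therefore runs through the names of the prefixes of $i$ and outputs $0$ at the first prefix that is not live. It outputs $1$ exactly when $i$ itself is live, that is, when $x_i=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $L=\log(m/n)\ge1$. If $t\le L$, apply Theorem~\ref{thm:main} and note that $t\le2t^{1-1/t}\le2L^{1-1/t}$. If $t>L$, apply it with $\lceil L\rceil\le t$ probes. The space is then $O(nL)$, and $L\le(m/n)^{1/t}L^{1-1/t}$ because $L\le m/n$.
\end{proof}

\subsection{The non-adaptive scheme}\label{sec:na}

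We finish with the second theorem of~\cite{DGPR}. The scheme is theirs, with the recursion unrolled and the private neighborhoods obtained from a condition on pairs.

\begin{theorem}[{\cite[Theorem 2]{DGPR}}]
For all $1\le n\le m/2$ and $t\ge1$,
\[ s_{QN}(m,n,t)=O\left(t\,n^{2-2/t}m^{1/t}(\log(m/n))^{1-1/t}\right). \]
\end{theorem}

\begin{proof}
Let $T=2\lceil\log(m/n)\rceil$ and $P=n^2T$. We must achieve space $O(tP^{1-1/t}m^{1/t})$. If $m\le P$, store $x$ itself. Otherwise $n^2<m$, and so $T\ge\log m$. Two random words in $[32n]^{2nT}$ agree in $T$ or more positions with probability at most
\[ \binom{2nT}T(32n)^{-T}\le(e/16)^T<m^{-2}. \]
Hence there are $m$ such words, any two of which agree in fewer than $T$ positions.

Let $b=\lceil(m/P)^{1/t}\rceil$ and identify the indices with distinct elements of $[P]\times[b]^t$. At each depth $j\ge1$, assign distinct words $w_u$ to the prefixes $u$ of the indices, independently of $x$, and define liveness as before. Each live $u$ has a set $B_u$ of exactly $nT$ positions at which $w_u$ differs from the words of all other live prefixes of its depth.

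The table $M_1$ has $Pb$ bits and marks the live prefixes of depth $1$. For $j\ge2$, the table $M_j$ is indexed by $[b]\times[2nT]\times[32n]$ and has $64Pb$ bits. Its ones are the entries $(a,p,w_u(p))$ with $ua$ live of depth $j$ and $p\in B_u$.

For live $u$ of depth $j-1$, the function $p\mapsto M_j[a,p,w_u(p)]$ is balanced if $ua$ is live and zero otherwise. The corresponding state \eqref{eq:state}, taken over $p\in[2nT]$, is orthogonal to the uniform state in the first case and equal to it in the second. So one probe tests exactly whether $ua$ is live, as in the Deutsch--Jozsa algorithm~\cite{DJ}.

On query $i$, test its prefixes of depths $1,\dots,t$ in parallel, and output $1$ if and only if all tests report ``live''. If $x_i=1$, they all do. If $x_i=0$, the test of the first prefix that is not live rejects with certainty. The space is at most $64tPb=O(tP^{1-1/t}m^{1/t})$.
\end{proof}

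\end{document}
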